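# Optimal Per-Query Error of Unsupported Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Private error bounds for unsupported linear queries charge each query the error of the worst one. We ask whether this is necessary when each query only needs small expected error. We determine the minimax per-query expected error under zCDP, up to absolute constants, for all workload, domain and database sizes. It equals the maximum-error rate of private multiplicative weights until that rate approaches the error of the Gaussian mechanism. In the transition, a new mechanism, SRM, improves on both and is optimal. We also obtain the optimal bias-variance tradeoff, show that the SMEB error bound has the optimal leading constant for high-order interactions, and extend the lower bound to approximate differential privacy with a logarithmic loss.

## 1 Introduction

An analyst often wants each query in a workload to have small expected error. When the queries are supported by Gaussian measurements, this is cheaper than controlling all errors at once: the largest of $m$ errors can exceed every expected error by a factor of order $\sqrt{\log m}$.

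For unsupported queries, Mullins, Miklau, and Sheldon [1] bound expected error with a mechanism called SMEB. It finds a candidate query with nearly the largest error and applies that error to all candidates. The AIM mechanism uses a similar bound, and its authors observe that it can be far above the true error [2]. Can a better bound, or a better way of answering the queries, recover the factor $\sqrt{\log m}$?

**Contributions.** We show that in general it cannot. For $m$ queries, domain size $n$, $N$ records and privacy budget $\rho\le1$, the minimax per-query error is of order

$$\min\left\{N,\ \sqrt{\frac{\min(m,n)}{\rho}},\ \min_{1\le k\le \min(m,n)}\left(\sqrt{\frac k\rho}+\sqrt{N\log\frac{em}{k}}\,\Big(\frac1\rho\log\frac{en}{k}\Big)^{1/4}\right)\right\}. \tag{1}$$

The two summands are the noise and the bias of our mechanism, and we prove that its tradeoff between them is optimal. We also show that, on a natural workload, every private error bound that is valid in expectation and has moderate variance is as loose as SMEB, up to a factor $1+o(1)$.

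## 2 Preliminaries

A database is a vector $x\in\mathbb N^n$ of cell counts with $\|x\|_1\le N$, where $N$ is public. A workload is a matrix $Q\in[-1,1]^{m\times n}$ with rows $q_1,\dots,q_m$. A measured workload $M$ supports a query if the query lies in the row space of $M$. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. Throughout, $0<\rho\le1$. For integers $1\le k\le\min(m,n)$, define

$$L_k=\log(em/k),\qquad D_k=\log(en/k),\qquad b(k)=\sqrt{NL_k}\,(D_k/\rho)^{1/4}.$$

### 2.1 Differential Privacy

**Definition 1** (Differential Privacy; [3, 4]). Databases $x,x'$ are neighbors if $\|x-x'\|_1=1$. A mechanism $\mathcal M$ satisfies

- $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(x)\in S)\le e^\epsilon\Pr(\mathcal M(x')\in S)+\delta$ for all neighbors and events $S$;
- $\rho$-zCDP if, for all neighbors and all $\gamma>1$, the Rényi divergence of order $\gamma$ between $\mathcal M(x)$ and $\mathcal M(x')$ is at most $\rho\gamma$.

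**Proposition 1** (Standard Properties; [4–6]).

1. *zCDP budgets add under adaptive composition, and postprocessing is free.*
2. *Adding $\mathcal N(0,\sigma^2\Delta_2^2\mathbb I)$ to a function of $L_2$ sensitivity $\Delta_2$ satisfies $\frac1{2\sigma^2}$-zCDP.*
3. *Selecting a candidate with probability proportional to $\exp(\mu\cdot\mathrm{Score})$, for scores of sensitivity 1, satisfies $\frac{\mu^2}2$-zCDP.*
4. *For databases at distance $j$, the parameter $\rho$ becomes $j^2\rho$, and $(\epsilon,\delta)$ becomes $(j\epsilon,je^{j\epsilon}\delta)$.*

### 2.2 Private Query Release

The *per-query error* of a mechanism with answers $a\in\mathbb R^m$ is $\max_{x,i}\mathbb E|a_i-q_i^Tx|$. This is the criterion of Example 1 in [1]. Let $\mathcal E(m,n,N,\rho)$ be the least per-query error that a $\rho$-zCDP mechanism can achieve on the worst $m\times n$ workload.

Two nearby criteria are well understood. The projection mechanism achieves error $O(\sqrt N(\log n/\rho)^{1/4})$ *averaged* over the queries [7]. Private multiplicative weights (PMW) achieves *maximum* error $O(b(1))$, which is larger by $\sqrt{\log m}$ [8, 9]. For maximum error under approximate DP, Bun, Ullman, and Vadhan [10] showed that PMW is nearly optimal, and Lyu and Talwar [11] closed the remaining gap. Fitzsimons [12] recently attained the corresponding rate under pure DP.

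Per-query error lies between these criteria. Taking the median of $O(\log m)$ runs turns it into maximum error [7], but a lower bound transferred this way loses $\sqrt{\log m}$ in the database size. Per-query error has been studied for large databases [7], Gaussian mechanisms [13] and synthetic microdata [14]. Nikolov and Tang [15] showed that Gaussian noise is nearly optimal among exactly unbiased mechanisms, and Kamath et al. [16] gave a bias-variance tradeoff for a one-dimensional population mean. To our knowledge, neither $\mathcal E$ nor the tradeoff for general workloads has been determined before.

## 3 Select-Retire-Measure (SRM) Mechanism

SRM, given in Algorithm 1, starts from multiplicative weights in the form that releases only a signed query in each round, as in [12]. The new step is to *retire* any cell whose weight becomes large. Retired cells leave the iteration and are measured directly. A cell's weight can only grow by a factor of about $n/k$ before it retires, which replaces $\log n$ by $D_k$.

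SRM then measures the amount by which each remaining error exceeds the $k$-th largest, which replaces $\log m$ by $L_k$. The idea of repairing a few large errors comes from [17, 18], and thresholding at an order statistic is used for sparse histograms in [19].

> **Algorithm 1:** Select-Retire-Measure (SRM) Mechanism
>
> **Data:** database $x$, workload $Q$, budget $\rho$, integer $1\le k\le\min(m,n)$ with $b(k)\le N/2$
>
> **Result:** answers $a$
>
> $T\leftarrow\lceil N^2D_k/b(k)^2\rceil$, $\ \eta\leftarrow\sqrt{D_k/T}$, $\ \mu\leftarrow\sqrt{2\rho/(3T)}$, $\ \sigma^2\leftarrow3/(2\rho)$, $\ w_1\leftarrow(N/n)\mathbf 1$
>
> **for** $t=1,\dots,T$:
>
> - **retire** the cells outside $A_t\leftarrow\{j:w_t(j)\le ND_k/k\}$, and set $z_t\leftarrow(x-w_t)\odot\mathbf 1_{A_t}$
> - **select** $g_t$ from the $2m$ signed queries $\pm q_i$ with probability $\propto\exp(\mu\langle g_t,z_t\rangle)$
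> - $w_{t+1}\leftarrow w_t\odot(\mathbf 1+\eta\,g_t\odot\mathbf 1_{A_t})$
>
> $\bar z\leftarrow\frac1T\sum_tz_t$, $\ \bar w\leftarrow\frac1T\sum_tw_t\odot\mathbf 1_{A_t}$, $\ M\leftarrow\mathrm{diag}\big(\mathbf 1-\frac1T\sum_t\mathbf 1_{A_t}\big)$
>
> **measure** $\tilde y\leftarrow Mx$, with independent $\mathcal N(0,\sigma^2)$ noise on the retired cells
>
> $u\leftarrow Q\bar z$, $\ \tau\leftarrow$ the $k$-th largest $|u_i|$, $\ v_i\leftarrow\mathrm{sign}(u_i)(|u_i|-\tau)_+$
>
> **measure** $\tilde v\leftarrow v+\mathcal N(0,8k\sigma^2\mathbb I)$
>
> $a\leftarrow Q(\bar w+\tilde y)+\tilde v$

Here $\odot$ is the entrywise product. The true answers decompose as $Qx=Q\bar w+QMx+Q\bar z$. The first term is public, the second is supported by $M$, and the third is the unsupported remainder.

**Example 1.** *Let $m=n$, $\rho=1$ and $N=\lfloor n/\log^{3/2}n\rfloor$. The standard guarantees of the Gaussian mechanism and of PMW are both of order $\sqrt N(\log n)^{3/4}$. With $k=N$, SRM has per-query error $O(\sqrt N(\log\log n)^{3/4})$.*

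The next two theorems give the privacy and accuracy of SRM. All proofs are in Appendix A.

**Theorem 1.** *SRM is a $\rho$-zCDP mechanism.*

**Theorem 2.** *For every $x$ and $i$, the answers of SRM satisfy*

$$|\mathbb Ea_i-q_i^Tx|\le6\,b(k),\qquad \mathbb E(a_i-q_i^Tx)^2\le36\,b(k)^2+17k/\rho.$$

## 4 Lower Bounds

We draw a random database and tilt it so that one hidden query has an unusually large answer. The posterior of any one record, given a private output, remains spread out. It therefore says almost nothing about the value of a typical query on that record, and the mechanism cannot respond to the tilt. This extractor view of privacy goes back to McGregor et al. [20]. The difficulty here is that the other records partly reveal which query is hidden. Appendix B describes the workloads.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $N\ge c_0/\sqrt\rho$ and $c_0\le k\le\min(m,n)/c_0$, and put $\Delta^*=\min\{N,\sqrt{k/\rho},b(k)\}$. Then there is an $m\times n$ workload on which every $\rho$-zCDP mechanism satisfies both statements below.*

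1. *Its per-query error is at least $\Delta^*/320$.*
2. *If $\mathrm{Var}(a_i)\le k/\rho$ for all $x,i$, then $|\mathbb Ea_i-q_i^Tx|\ge\Delta^*/64$ for some $x,i$.*

In this range, when $b(k)\le\min\{N/2,\sqrt{k/\rho}\}$, Theorems 2 and 3 show that the optimal bias at variance of order $k/\rho$ is of order $b(k)$. Allowing more variance thus reduces the bias only logarithmically, until the variance is within a constant factor of $\min(m,n)/(2\rho)$, where the Gaussian mechanism has no bias at all.

**Theorem 4.** *For all integers $m,n,N\ge1$ and all $0<\rho\le1$, $\mathcal E(m,n,N,\rho)$ is within absolute constant factors of (1). In particular, if $\rho\,b(1)^2\le\min(m,n)^{0.99}$, then $\mathcal E\asymp\min\{N,b(1)\}$, the maximum-error rate of PMW.*

We next consider error bounds. Let $M$ be all two-way marginals on binary attributes, and let $Q$ consist of $m$ distinct parities, each of at least three attributes. Then $QM^+=0$, so the pseudoinverse reconstruction of [1] has error $|q_i^Tx|$ on $q_i$. Call bounds $\hat\beta_1,\dots,\hat\beta_m$ *valid* if $\mathbb E\hat\beta_i\ge|q_i^Tx|$ for all $x,i$. This is the guarantee that SMEB provides.

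**Theorem 5.** *Fix $\rho$, and let $m\to\infty$ with $N/\log m\to\infty$ and $N=m^{o(1)}$. Consider valid $\rho$-zCDP bounds with $\max_{x,i}\mathbb E\hat\beta_i^2\le m^{o(1)}$. On a database of $N$ independent uniform records, every query has expected error at most $\sqrt N$, but*

$$\frac1m\sum_i\mathbb E\hat\beta_i\ge(1-o(1))\sqrt{2N\log m}.$$

*SMEB with candidate workload $Q$ meets these conditions and has $\mathbb E\hat\beta_i\le(1+o(1))\sqrt{2N\log m}$ for every $i$.*

The lower bound also covers bounds that use the measured marginals, with $\rho$ denoting the total budget.

Under approximate DP, repeated records can be identified exactly. We replace them with noisy clusters and combine the score argument from fingerprinting [10, 21] with Gaussian isoperimetry. As in [11, 17], duplicating samples gives the dependence on $\delta$.

**Theorem 6.** *There is an absolute constant $c_1$ with the following property. Let $\epsilon,\alpha\in(0,1]$, $m,n\ge c_1$ and $s=\lceil\log(m)/(4\alpha^2)\rceil$. Suppose*

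$$m\ge(s\log n)^{c_1},\qquad 0<\delta\le\Big(\frac{\epsilon}{s\log n}\Big)^{c_1},\qquad\log n\ge c_1\log^2(s)\log(1/\delta).$$

*Then there are an $m\times n$ workload and a database size*

$$N\asymp\frac{\log m\,\sqrt{\log n\,\log(1/\delta)}}{\epsilon\,\alpha^2\log s}$$

*for which every $(\epsilon,\delta)$-DP mechanism has per-query error at least $\alpha N/120$.*

Apart from the factor $\log s$, this is the tight maximum-error bound of [11], now holding for the weaker per-query requirement. For $\alpha\ge1/\mathrm{polylog}(m)$, that factor is $O(\log\log m)$.

## 5 Limitations and Future Work

Theorems 3, 4 and 6 concern the hardest workload of each size, and structured workloads such as range queries can be much easier. We do not know whether the factor $\log s$ in Theorem 6 can be removed. SRM stores a weight for every cell and uses $O(Tmn)$ arithmetic operations. Its answers need not come from a synthetic database, and we have not evaluated it empirically.

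## References

[1] B. Mullins, G. Miklau, and D. Sheldon. Quantifying uncertainty of unsupported linear queries for private query release. Preprint.

[2] R. McKenna, B. Mullins, D. Sheldon, and G. Miklau. AIM: An adaptive and iterative mechanism for differentially private synthetic data. *PVLDB*, 2022.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[5] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[6] M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In *ALT*, 2021.

[7] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

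[8] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[9] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NeurIPS*, 2012.

[10] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[11] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

[12] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[13] Y. Xiao, Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Optimizing fitness-for-use of differentially private linear queries. arXiv:2012.00135.

[14] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. In *NeurIPS*, 2021.

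[15] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[16] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[17] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[18] B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. arXiv:2012.09116.

[19] C. J. Lebeda and L. Retschmeier. The correlated Gaussian sparse histogram mechanism. Preprint, 2024.

[20] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

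[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

## A Proofs

When $k$ is fixed, we write $L,D,b$ for $L_k,D_k,b(k)$.

### A.1 The Mechanism

**Proof of Theorem 1.** Given the earlier selections, $w_t$ and $A_t$ are public and the scores have sensitivity 1. The selections therefore cost $T\mu^2/2=\rho/3$.

Given all selections, $M$ is a public diagonal matrix with entries in $[0,1]$ that vanish outside the retired cells. So $\tilde y$ costs $1/(2\sigma^2)=\rho/3$.

Since $\bar z=(\mathbb I-M)x-\bar w$, each $u_i$ has sensitivity at most 1, and so does $\tau$. Each $v_i$ thus changes by at most 2 between neighbors. On each database $v$ has fewer than $k$ nonzero entries, so its $L_2$ sensitivity is at most $\sqrt{8k}$. Hence $\tilde v$ costs $\rho/3$. □

For accuracy, note that $b\le N/2$ gives $4D\le T\le2N^2D/b^2$. It follows that

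$$\eta\le\tfrac12,\qquad \frac{ND}{\eta T}\le b,\qquad \frac L\mu\le\sqrt3\,b. \tag{2}$$

**Lemma 1.** *(Potential Bound) In every run, $\|w_{T+1}\|_1+\eta\sum_t\langle g_t,z_t\rangle\le3ND$. The expected number of retired cells is at most $3k$.*

*Proof.* Let $\Phi_t=\sum_j\big(w_t(j)-x_j\log(nw_t(j)/N)\big)$, so $\Phi_1=N$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\Phi_{t+1}-\Phi_t\le-\eta\langle g_t,z_t\rangle+\eta^2N.$$

Retired weights are frozen, so every weight is at most $1.5ND/k$. Thus $\log(nw_{T+1}(j)/N)\le D-1+\log(1.5D)\le2D-1$, and $\Phi_{T+1}\ge\|w_{T+1}\|_1-(2D-1)N$. Summing the increments and using $\eta^2T=D$ proves the first claim.

Of each pair $\pm q_i$, the one with nonnegative score is at least as likely to be selected. Hence $\mathbb E\langle g_t,z_t\rangle\ge0$ and $\mathbb E\|w_{T+1}\|_1\le3ND$. Each retired cell has weight above $ND/k$, which gives the second claim. □

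**Proof of Theorem 2.** Let $F(z)=\mu^{-1}\log\sum_g e^{\mu\langle g,z\rangle}$, summed over the signed queries. The realized sequence of selections has probability

$$p=\exp\Big(\mu\sum_t\big(\langle g_t,z_t\rangle-F(z_t)\big)\Big).$$

There are $(2m)^T$ sequences, so $U=(\log(1/p)-T\log(2m))_+$ satisfies $\Pr(U>y)\le e^{-y}$. In particular $\mathbb EU^2\le2$.

At least $k$ signed queries have $\langle g,\bar z\rangle\ge\tau$. By convexity of $F$ and Lemma 1,

$$\tau+\frac{\log k}\mu\le F(\bar z)\le\frac1T\sum_tF(z_t)\le\frac{3ND}{\eta T}+\frac{\log(2m)+U/T}{\mu}.$$

By (2), $\tau\le(3+\sqrt3+\sqrt3\,U/4)\,b$, so $\mathbb E\tau^2\le36b^2$. Finally,

$$a-Qx=(v-u)+Q(\tilde y-Mx)+(\tilde v-v).$$

Each entry of the first term has magnitude at most $\tau$. Given the selections, the first term is fixed and the other two are independent and centered. By Lemma 1, their total variance in each entry has expectation at most $(3k+8k)\sigma^2\le17k/\rho$. □

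### A.2 Planting a Query

All the lower bounds use the following construction. Under a law $P_0$, we draw $\theta_1,\dots,\theta_s$, generate a database $x$ from them, and run a mechanism on $x$ to get an output $Y$. For each query $i$ and each $h\le s$ we are given a sign $\xi_{i,h}$, which is a function of $\theta_h$. For fixed $i$, these signs are independent and uniform.

Fix $\alpha\in(0,1]$ and $\gamma\in(0,1/2]$. Put $\lambda=\alpha^2s$ and $K=\exp((\frac12+\frac\alpha3+\gamma)\lambda)$. Define

$$W_{i,0}=1,\qquad\alpha_{i,h}=\alpha\,\mathbf 1\{W_{i,h-1}\le K\},\qquad W_{i,h}=W_{i,h-1}(1+\alpha_{i,h}\xi_{i,h}).$$

Then $0\le W_{i,h}\le2K$ and $\mathbb E_0W_{i,h}=1$. Let $P_{i,h}$ have density $W_{i,h}$ with respect to $P_0$, and write $P_i=P_{i,s}$. Under $P_{i,h}$, the mean of $\xi_{i,l}$ given $\xi_{i,1},\dots,\xi_{i,l-1}$ is $\alpha_{i,l}$ for $l\le h$ and zero for $l>h$. The law of $Y$ given $x$ is unchanged.

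Let $\theta_{-h}$ denote all the $\theta_l$ except $\theta_h$, and define

$$\hat\xi_{i,h}=\mathbb E_0[\xi_{i,h}\mid Y,\theta_{-h}],\qquad\Gamma^2=\frac1{sm}\sum_{h,i}\mathbb E_0\big[W_{i,h-1}\hat\xi_{i,h}^2\big].$$

**Lemma 2.** *(Planting)*

1. *Under $P_i$, the signs $(\xi_{i,h})_h$ can be coupled to agree with independent signs of mean $\alpha$, except with probability $e^{-\gamma^2\lambda/2}$. Also $\mathbb E_i\sum_h\xi_{i,h}\ge(1-e^{-\gamma^2\lambda/2})\alpha s$.*
2. *If $f_i(Y)$ has second moment at most $V$ under $P_{i,h}$ for all $i$ and $0\le h\le s$, then $\frac1m\sum_i|\mathbb E_if_i-\mathbb E_0f_i|\le\alpha s\Gamma\sqrt V$.*
3. *Let a mechanism give answers $a$, let $\Delta>0$, and take $Y=(\mathbf 1\{a_i\ge\Delta/4\})_i$. Suppose $\alpha s\Gamma\le0.1$ and, for all $i$, $P_i(q_i^Tx\ge\Delta/2)\ge0.9$ and $P_0(q_i^Tx\le0)\ge1/2$. Then the per-query error is at least $\Delta/40$.*

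*Proof.* (1) Couple the signs with independent signs $\xi'_h$ of mean $\alpha$ until $W_{i,h}$ first exceeds $K$. Since $\log(1+y)\le y-y^2/2+y^3/3$,

$$\log\prod_{l\le h}(1+\alpha\xi_l')\le\alpha\sum_{l\le h}(\xi'_l-\alpha)+\Big(\frac12+\frac\alpha3\Big)\lambda.$$

This exceeds $\log K$ only if the partial sum exceeds $\gamma\alpha s$. By Hoeffding's maximal inequality, that happens for some $h$ with probability at most $e^{-\gamma^2\lambda/2}$. Otherwise every $\alpha_{i,h}$ equals $\alpha$. The last claim follows from $\mathbb E_i\xi_{i,h}=\mathbb E_i\alpha_{i,h}$.

(2) Both $W_{i,h-1}$ and $\alpha_{i,h}$ are functions of $\theta_{-h}$. Telescoping and conditioning give

$$\mathbb E_if_i-\mathbb E_0f_i=\sum_h\mathbb E_0[\alpha_{i,h}W_{i,h-1}\xi_{i,h}f_i]=\sum_h\mathbb E_0[\alpha_{i,h}W_{i,h-1}\hat\xi_{i,h}f_i].$$

Average the absolute values over $i$, and apply Cauchy–Schwarz with weights $W_{i,h-1}$.

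(3) If the error were smaller, Markov's inequality would give $P_i(Y_i=1)\ge0.8$ and $P_0(Y_i=1)\le0.6$ for all $i$. This contradicts part 2 with $f_i=Y_i$ and $V=1$. □

### A.3 Lower Bounds under zCDP

**Lemma 3.** *(Posterior Bound) Let $J$ be uniform on $n_0$ values. Let $x$ be a random database, dependent on $J$, whose possible values are within distance $2r$ of each other. If $\pi$ is the posterior of $J$ given a $\rho$-zCDP output on $x$, then $\mathbb E[n_0\|\pi\|_2^2]\le e^{8\rho r^2}$.*

*Proof.* Let $p_j$ be the output density given $J=j$, and let $\bar p$ be the average of the $p_j$. Then $\pi_j=p_j/(n_0\bar p)$, so the expectation equals $n_0^{-1}\sum_j\int p_j^2/\bar p$. For the output densities $p,p'$ of any two possible databases, Proposition 1 at Rényi order 2 gives $\int p^2/p'\le e^{8\rho r^2}$. This integral is jointly convex in $(p,p')$, so the bound also holds for mixtures. □

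We now use the signed workload of Appendix B, with sign matrix $B$ and $n'=\lfloor n/2\rfloor$ columns. Draw distinct columns $J_1,\dots,J_s$ uniformly, and draw independent uniform signs $S_1,\dots,S_s$. The database has $r$ copies of each record $\theta_h=(J_h,S_h)$. Put $\xi_{i,h}=S_hB_{iJ_h}$, so that $q_i^Tx=r\sum_h\xi_{i,h}$.

**Proposition 2** (Chevet's Inequality; [22, Theorem 8.7.1]). *Let $B$ have independent uniform sign entries, and let $\mathcal U,\mathcal V$ be bounded symmetric sets. Write $\mathrm{rad}$ for Euclidean radius and $\mathrm{wid}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle G,u\rangle$, with $G$ standard Gaussian. Then*

$$\Big(\mathbb E\sup_{u\in\mathcal U,v\in\mathcal V}(u^TBv)^2\Big)^{1/2}\lesssim\mathrm{wid}(\mathcal U)\,\mathrm{rad}(\mathcal V)+\mathrm{rad}(\mathcal U)\,\mathrm{wid}(\mathcal V).$$

The cited theorem bounds the first moment. Kahane's inequality [23] gives the second.

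**Lemma 4.** *(Signed Workload Bound) Suppose $sr\le N$, $s\le n'/2$ and $t:=4\rho r^2\ge1$. There is a matrix $B$ for which every $\rho$-zCDP mechanism has $\Gamma^2\lesssim e^{2t}/n+tK/m$.*

*Proof.* Fix $h$, condition on $\theta_{-h}$, and put $\nu_i=W_{i,h-1}/m$. The index $J_h$ is uniform on the $n_0=n'-s+1\asymp n$ unused columns. Let $\pi$ be its posterior given $Y$. On the unused columns, define

$$v_j=\mathbb E_0[S_h\mathbf 1\{J_h=j\}\mid Y,\theta_{-h}].$$

Then $|v_j|\le\pi_j$ and $\hat\xi_{i,h}=(Bv)_i$.

Let $p=2t$ and $p'=p/(p-1)$. Define a norm on the unused coordinates by

$$\|v\|_*^2=e^{-2t}n_0\|v\|_2^2+n_0^{2/p}\|v\|_{p'}^2.$$

Interpolation gives $\|v\|_{p'}\le\|v\|_1^{1-2/p}\|v\|_2^{2/p}$. Since $\|v\|_1\le1$, the second term is at most $(n_0\|v\|_2^2)^{1/t}$. Lemma 3 and Jensen's inequality now give $\mathbb E_0[\|v\|_*^2\mid\theta_{-h}]\le1+e^2$.

Let $\mathcal V$ be the unit ball of this norm, and let $\mathcal U$ be the image of the Euclidean unit ball under $\mathrm{diag}(\sqrt\nu)$. With $Z=\sup_{u\in\mathcal U,v'\in\mathcal V}u^TBv'$,

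$$\mathbb E_0\Big[\sum_i\nu_i\hat\xi_{i,h}^2\ \Big|\ \theta_{-h}\Big]\le(1+e^2)Z^2.$$

The quantity $Z$ does not depend on the mechanism.

Now draw $B$ uniformly. The weights $\nu$ depend only on used columns, so we may apply Proposition 2 to the unused ones. We have

$$\mathrm{wid}(\mathcal U)\le\sqrt{\|\nu\|_1},\qquad\mathrm{rad}(\mathcal U)\le\sqrt{2K/m},\qquad\mathrm{rad}(\mathcal V)\le e^t/\sqrt{n_0},$$

and $\mathrm{wid}(\mathcal V)\le n_0^{-1/p}\,\mathbb E\|G\|_p\le\sqrt{2t}$. Since $\mathbb E_0\|\nu\|_1=1$, we get $\mathbb E_B\mathbb E_0Z^2\lesssim e^{2t}/n+tK/m$. Average over $h$, and fix a matrix $B$ for which the average of $\mathbb E_0Z^2$ is at most its mean. □

**Proof of Theorem 3.** Take $\gamma=1/2$ and

$$r=\Big\lfloor\min\Big\{\frac{\sqrt{D/\rho}}4,\frac{\Delta^*}{32}\Big\}\Big\rfloor,\quad y=\frac{\Delta^*}r,\quad\lambda=\min\Big\{\frac L4,\lfloor y\rfloor\Big\},\quad s=\Big\lfloor\min\Big\{\frac{y^2}\lambda,\frac Nr\Big\}\Big\rfloor.$$

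We have $L,D\ge\log c_0$ and $\Delta^*\ge\sqrt{c_0/\rho}$. For large $c_0$, this gives $r\ge1/\sqrt\rho$ and $\lambda\ge32$. Also $s\ge\lfloor y\rfloor\ge\lambda$, so $\alpha=\sqrt{\lambda/s}\le1$. Finally $sr\le N$ and $s\le y^2\le k\le n'/2$, so Lemma 4 applies.

Put $\Delta=\alpha sr$. Then $\Delta^2=r^2\lambda s$ lies between $\frac12\min\{(\Delta^*)^2,Nr\lambda\}$ and $(\Delta^*)^2$. If the minimum defining $r$ or $\lambda$ is attained by its second term, then $r\lambda\ge\Delta^*/2$. Otherwise $Nr\lambda\ge b^2/32$. In all cases,

$$\Delta^*/8\le\Delta\le\Delta^*\le\sqrt{k/\rho}.$$

Since $4\le t\le D/4$ and $K\le e^{L/3}$, Lemma 4 gives

$$\frac{\Gamma^2k}{t}\lesssim e^{D/2}\frac kn+e^{L/3}\frac km\lesssim e^{-D/2}+e^{-2L/3}.$$

For large $c_0$, every mechanism therefore satisfies

$$\alpha s\Gamma\sqrt{10k/\rho}=\Delta\,\Gamma\sqrt{40k/t}\le\Delta/10. \tag{3}$$

For statement 1, (3) implies $\alpha s\Gamma\le0.1$. Lemma 2(1) and Hoeffding's inequality give $P_i(q_i^Tx\ge\Delta/2)\ge1-2e^{-\lambda/8}>0.9$. Under $P_0$, the law of $q_i^Tx$ is symmetric. Lemma 2(3) gives error at least $\Delta/40\ge\Delta^*/320$.

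For statement 2, suppose every bias is below $\Delta/8$ in magnitude. Under $P_{i,h}$, the sum $\sum_l\xi_{i,l}$ is a martingale of variance at most $s$ plus a drift in $[0,\alpha s]$. Hence $\mathbb E(q_i^Tx)^2\le2r^2(s+\alpha^2s^2)\le4\Delta^2$, and

$$\mathbb Ea_i^2\le k/\rho+8\Delta^2+\Delta^2/32\le10k/\rho.$$

By Lemma 2(2) and (3), the average of $|\mathbb E_ia_i-\mathbb E_0a_i|$ is at most $\Delta/10$. But $\mathbb E_iq_i^Tx\ge0.98\Delta$ and $\mathbb E_0q_i^Tx=0$, so each of these differences is at least $0.73\Delta$. This is a contradiction. □

**Proof of Theorem 4.** Let $E$ denote the quantity (1). Answering zero has error at most $N$. The better of the Gaussian mechanisms on $Qx$ and on $x$ has error at most $\sqrt{\min(m,n)/\rho}$. Theorem 2 covers every $k$ with $b(k)\le N/2$, and answering zero covers the other $k$. Thus $\mathcal E\lesssim E$.

For the converse, assume $c_0\ge4$. Suppose first that $E\le2c_0/\sqrt\rho$. Consider the total-count query on the empty database and on a database of $r=\min\{N,\lceil1/\sqrt\rho\rceil\}$ records. The two outputs have KL divergence at most $\rho r^2\le4$. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-e^{-4}/2$. So the error on one of the two databases is $\gtrsim r\gtrsim E$.

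Otherwise, $k=\lfloor\rho E^2/c_0\rfloor$ satisfies the hypotheses of Theorem 3, and $E\lesssim\sqrt{k/\rho}\le E/2$. The definition of $E$ then forces $b(k)\ge E/2$. Hence $\mathcal E\gtrsim\Delta^*\gtrsim E$.

For the last claim, $k\ge\min(m,n)^{0.99}$ implies $\sqrt{k/\rho}\ge b(1)$, and smaller $k$ have $b(k)\gtrsim b(1)$. Conversely, take $k=1$ and use $\min\{N,1/\sqrt\rho\}\le b(1)$. □

**Proof of Theorem 5.** Let $s=N$, let $\theta_h$ be the $h$-th record, and put $\xi_{i,h}=q_i(\theta_h)$. Each $q_i^Tx$ is a sum of $N$ independent signs, so $\mathbb E_0|q_i^Tx|\le\sqrt N$.

Let $\pi$ be the posterior of $\theta_h$ given $Y,\theta_{-h}$. Parities are orthonormal under the uniform distribution, so Bessel's inequality gives $\sum_i\hat\xi_{i,h}^2\le n\|\pi\|_2^2$. By Lemma 3, $\Gamma^2\le2Ke^{8\rho}/m$.

Fix $\gamma\in(0,1/2)$ and take $\lambda=2(1-2\gamma)\log m$. Then $\alpha=\sqrt{\lambda/N}\to0$ and $K=m^{1-4\gamma^2+o(1)}$. Hence $\Gamma\sqrt V\to0$ for $V=m^{o(1)}$. Validity and Lemma 2(1) give $\mathbb E_i\hat\beta_i\ge(1-o(1))\alpha N$. By Lemma 2(2),

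$$\frac1m\sum_i\mathbb E_0\hat\beta_i\ge(1-o(1))\,\alpha N=(1-o(1))\sqrt{2(1-2\gamma)N\log m}.$$

Since $\gamma$ is arbitrary, the lower bound follows.

The rows of $Q$ are orthogonal to each other and to those of $M$. So in the decomposition used by SMEB, each $q_i$ has zero supported part and weight 1 on the candidates. SMEB therefore reports

$$\hat\beta_i=|q_{i^*}^Tx+\mathcal N(0,1/\rho)|+\frac{\log m}{\sqrt\rho},$$

where $i^*$ is its selected query. This bound is valid by [1, Theorem 3], and its second moment is $m^{o(1)}$. Since $\mathbb E_0\max_i|q_i^Tx|\le\sqrt{2N\log(2m)}$ and $\log m=o(N)$, the upper bound follows. □

### A.4 The Lower Bound under Approximate DP

Let $c_2>0$ be a small absolute constant, fixed in Lemma 5, and then take $c_1$ large. Set $d=\lfloor\log_2(n/s)\rfloor\asymp\log n$, and let $\ell$ be the least odd integer with $\ell\ge3\log_2s$. Put

$$r=\Big\lfloor\frac{c_2}{\ell}\sqrt{\frac d{\log(1/\delta)}}\Big\rfloor,\qquad\kappa=\Big\lfloor\frac{\log(1/\delta)}{8\epsilon}\Big\rfloor,\qquad N=sr\kappa.$$

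The hypotheses of Theorem 6 give $r,\kappa\ge1$, so $N$ has the stated order. They also give $2\kappa\le\delta^{-1/4}$.

We use the block parity workload of Appendix B. Draw independent $\theta_h\sim\mathcal N(0,\mathbb I_d)$. For each $h$, draw $r$ samples $\theta_h+Z/\ell$, each with a fresh standard Gaussian $Z$. Each sample contributes $\kappa$ copies of the record $(h,\mathrm{sign}(\theta_h+Z/\ell))$. Put $\xi_{i,h}=\chi_{i,h}(\mathrm{sign}\,\theta_h)$ and $\gamma=1/2$, so that $K\lesssim m^{1/3}$.

Let $Y$ be the output of any $(\epsilon,\delta)$-DP mechanism with finitely many outputs. By Proposition 1, the output laws $\Pr,\Pr'$ before and after replacing one sample satisfy

$$\Pr(\cdot)\le\delta^{-1/4}\,{\Pr}'(\cdot)+\delta^{1/2}. \tag{4}$$

**Proposition 3** (Gaussian Isoperimetry; [23]). *Let $\theta$ be standard Gaussian and let $f\ge0$ be Lipschitz, with $\Pr(f(\theta)>0)\le1/u$ for some $u\ge2$. Then $\mathbb E\|\nabla f(\theta)\|_2\gtrsim\sqrt{\log u}\ \mathbb Ef(\theta)$.*

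This form follows from the co-area formula, because a set of Gaussian measure $p\le1/2$ has Gaussian perimeter $\gtrsim p\sqrt{\log(1/p)}$.

Fix $h$, condition on $\theta_{-h}$, and write $\theta=\theta_h$. Let $F_y(\theta)=p(y\mid\theta)/p(y)$ be the density of the posterior given $Y=y$, relative to the prior. Define $H(u)=\Pr(F_Y(\theta)>u)$ and $\omega=\sqrt{2d}\,\delta^{1/4}$.

**Lemma 5.** *(Cluster Posterior Bound) $H(e^{d/50})\le2^{-\lfloor d/100\rfloor}+\omega$.*

*Proof.* Let $Z_1,\dots,Z_r$ be the noise vectors of block $h$. Differentiating the Gaussian density of the samples gives

$$\nabla p(y\mid\theta)=\ell\sum_j\mathbb E[Z_j\mathbf 1\{Y=y\}\mid\theta].$$

In particular, $F_y$ is Lipschitz. Fix $\theta$, let $v_y$ be a unit vector along this gradient, and put $\phi=\sqrt{1.5\log(1/\delta)}$.

If sample $j$ is replaced by an independent copy, the output is independent of $Z_j$. So (4) and the Gaussian tail bound give $\Pr(\langle v_Y,Z_j\rangle>\phi\mid\theta)\le2\delta^{1/2}$. By Cauchy–Schwarz, the expectation of $\|Z_j\|_2$ restricted to this event is at most $\omega$. Therefore

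$$\sum_{y:F_y(\theta)>u}\|\nabla p(y\mid\theta)\|_2=\ell\sum_j\mathbb E\big[\langle v_Y,Z_j\rangle\mathbf 1\{F_Y(\theta)>u\}\mid\theta\big]\le r\ell\big(\phi\Pr(F_Y(\theta)>u\mid\theta)+\omega\big).$$

Each $F_y$ has prior mean 1, so Proposition 3 applies to $f=(F_y-u)_+$. Moreover $f\ge\frac12F_y\mathbf 1\{F_y>2u\}$. Multiply the resulting inequality by $p(y)$, sum over $y$, and use the last display averaged over $\theta$. This gives

$$\sqrt{\log u}\ H(2u)\lesssim r\ell\phi\,(H(u)+\omega)\lesssim c_2\sqrt d\,(H(u)+\omega).$$

Choose $c_2$ so that $H(2u)\le(H(u)+\omega)/2$ whenever $u\ge e^{d/100}$. Iterating $\lfloor d/100\rfloor$ times proves the lemma. □

**Lemma 6.** *(Block Parity Bound) There is a choice of parities for which every such mechanism has $\Gamma^2\lesssim s^{-3}$.*

*Proof.* Keep the same conditioning, and put $\nu_i=W_{i,h-1}/m$. For $z\in\{\pm1\}^d$, let $\pi(z)$ be the posterior probability that $\mathrm{sign}\,\theta=z$ and $F_Y(\theta)\le e^{d/50}$. Then $\pi(z)\le e^{d/50}2^{-d}$. The missing mass $R=1-\sum_z\pi(z)$ has expectation $H(e^{d/50})$, and

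$$\hat\xi_{i,h}^2\le2\langle\chi_{i,h},\pi\rangle^2+2R.$$

Let $G(z,z')=\sum_i\nu_i\chi_{i,h}(z)\chi_{i,h}(z')$ and $\psi=2^{-\ell}\|\nu\|_1+\frac12\sqrt d\,\|\nu\|_2$. Since $G\le\|\nu\|_1$,

$$\sum_i\nu_i\langle\chi_{i,h},\pi\rangle^2=\sum_{z,z'}\pi(z)\pi(z')G(z,z')\le\psi+\|\nu\|_1e^{d/25}\Pr_{z,z'}(G(z,z')>\psi),$$

where $z,z'$ are independent and uniform. The right side does not depend on the mechanism.

Now draw the parities at random. Those of block $h$ are independent of $\nu$, and over their choice $G(z,z')$ has mean $\|\nu\|_1(\langle z,z'\rangle/d)^\ell$. By Hoeffding's inequality, each of the events

$$\langle z,z'\rangle>d/2\qquad\text{and}\qquad G-\mathbb EG>\tfrac12\sqrt d\,\|\nu\|_2$$

has probability at most $e^{-d/8}$. Since $\ell$ is odd, $G\le\psi$ outside these events.

We have $\mathbb E_0\|\nu\|_1=1$ and $\mathbb E_0\|\nu\|_2\le\sqrt{2K/m}$. Averaging over $h$ and applying Lemma 5, we find one choice of parities for which every mechanism satisfies

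$$\Gamma^2\lesssim2^{-\ell}+\sqrt{dK/m}+2^{-d/100}+\sqrt d\,\delta^{1/4}.$$

For large $c_1$, each term is $O(s^{-3})$. □

**Proof of Theorem 6.** Put $\Delta=\alpha N/3$ and $Y=(\mathbf 1\{a_i\ge\Delta/4\})_i$. Since $s\ge\lambda\ge\frac14\log c_1$, Lemma 6 gives $\alpha s\Gamma\le0.1$ for large $c_1$.

Each sample satisfies

$$\mathrm{sign}(\theta_h+Z/\ell)=\mathrm{sign}(\theta_h)\odot\mathrm{sign}(|\theta_h|+Z'/\ell),\qquad Z'=\mathrm{sign}(\theta_h)\odot Z.$$

The variables $|\theta_h|$ and $Z'$ are jointly independent of all the sign vectors. Each coordinate of the second factor is negative with probability $\arctan(1/\ell)/\pi\le1/(\pi\ell)$.

Parities are multiplicative, so $q_i^Tx=r\kappa\sum_h\xi_{i,h}\zeta_{i,h}$, where $\zeta_{i,h}\in[-1,1]$ is the average of $\chi_{i,h}$ over the second factors in block $h$. The $\zeta_{i,h}$ are independent across $h$ and independent of the signs, with means at least $1-2/\pi>1/3$. This remains true under $P_i$, whose density depends only on the signs.

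Lemma 2(1) and Hoeffding's inequality give

$$P_i(q_i^Tx\ge\Delta/2)\ge1-e^{-\lambda/8}-e^{-\lambda/72}\ge0.9.$$

Under $P_0$, the law of $q_i^Tx$ is symmetric. Lemma 2(3) gives per-query error at least $\Delta/40=\alpha N/120$. □

## B Workload Descriptions

A *parity* on $\{\pm1\}^d$ is the product of a subset of the attributes. Distinct parities are orthogonal, and the two-way marginals span the parities of at most two attributes. The remaining parities are the higher-order interactions that these marginals do not support. In Theorem 5, one may take all of them, with $N=d^2$.

The *signed workload* of a matrix $B\in\{\pm1\}^{m\times n'}$ has domain $\{1,\dots,n'\}\times\{\pm1\}$ and queries $q_i(j,S)=S\,B_{ij}$.

The *block parity workload* has domain $\{1,\dots,s\}\times\{\pm1\}^d$ and queries $q_i(h,z)=\chi_{i,h}(z)$. Each $\chi_{i,h}$ is the product of $\ell$ coordinates drawn uniformly with replacement, independently for each pair $(i,h)$. Since $\ell$ is odd, every $\chi_{i,h}$ is a nonconstant parity.

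If either of the last two domains has fewer than $n$ cells, we add cells on which all queries are zero.
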